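# Sharp Kurdyka–Łojasiewicz Rates for Midpoint-Tested or Randomized Extrapolation on the Stiefel Manifold

Claude

*Autonomous unpublished manuscript*

**Abstract.** The monotone safeguard of the transport-extrapolated manifold proximal gradient method ensures descent however long the extrapolation is. We ask what can be gained at degenerate stationary points by removing the cap on its length. We allow arbitrary directions, provided that each extrapolation is also tested at its midpoint or has a randomized length. For $C^4$ objectives in fixed dimension with Kurdyka–Łojasiewicz exponent $\theta$, the optimal worst-case number of iterations for a value gap $\varepsilon$ is $\varepsilon^{-\max\{0,(4\theta-3)/3\}}$, up to logarithms. The general upper bound uses Hessians. The original transported direction, with a fixed proximal parameter and predetermined random coefficients, already gives polylogarithmic complexity at local minimizers with $\theta\le3/4$, and the optimal exponent at analytic stationary points of corank one. Under strict complementarity, the upper bounds extend to row-sparsity penalties and give polylogarithmic complexity for one-component sparse PCA. For the entrywise $\ell_1$ penalty with two columns, there are instances on which no such extrapolation improves the worst case by more than a constant factor.

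**Keywords:** Stiefel manifold; proximal gradient method; monotone safeguard; long steps; Kurdyka–Łojasiewicz inequality; lower bounds

**MSC:** 90C30; 90C26; 90C60

## 1. Introduction

Sparse principal component analysis (PCA) and related models take the form

$$\min_{X\in\mathrm{St}(n,r)}F(X):=f(X)+h(X),\qquad \mathrm{St}(n,r)=\{X\in\mathbb R^{n\times r}:X^\top X=I\},\tag{1}$$

with $f$ smooth and $h$ convex. Yan and Chen [1] add to the manifold proximal gradient method (ManPG) [2] an extrapolation along the previous search direction, which is discarded if it increases $F$. Its coefficient is capped, and caps between $0.2$ and $1$ perform almost identically in their experiments. They also exhibit a sparse-PCA stationary point with Kurdyka–Łojasiewicz (KL) exponent $2/3$, where their linear rate does not apply.

Their descent lemma never uses the cap. This raises a question: *with the cap removed, how much degeneracy can safeguarded extrapolation overcome?* The answer is governed by

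$$\nu(\theta):=\max\Big\{0,\frac{4\theta-3}{3}\Big\}.$$

### 1.1. Motivation and Related Work

**KL rates.** For $\theta>1/2$, the classical bound for reaching a value gap $\varepsilon$ is $O(\varepsilon^{-(2\theta-1)})$ iterations [3]. The analysis of safeguarded momentum in [4] gives the same order. Third-order regularization [5] has a decrease of order $\|\nabla f\|^{4/3}$, which corresponds to the exponent $\nu(\theta)$. Chen, Pan, and Qi [6] prove exponent $3/4$ for piecewise linear-quadratic functions on the sphere and classify the exponents of their pieces.

**Long gradient steps.** The closest work is by Davis, Drusvyatskiy, and Jiang [7]; see also [8]. They obtain nearly linear local convergence under fourth-order growth by inserting Polyak steps. They need the optimal value or a lower bound on it, and constant Hessian rank along the solution set. The rank condition fails already for $x^2y^2$, whose exponent is $3/4$. Theorem 2 needs neither assumption, although its power of the logarithm is larger. Step sizes alone also give the dimension-free stationarity exponent $7/4$ [9,10].

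**Borrowed ideas.** Nested short and long steps appear in stiff integration [11] and multiscale convex optimization [12]. Guessing unknown scales is in the spirit of universal restarts [13]. The control of third derivatives by a lower bound goes back to Fefferman and Phong [14]; a convex analogue is in [15]. Random directions are used to exploit cubic terms in [16]. Identification for ManPG is studied in [17]. Our lower bound is a quantitative form of the Maratos effect [18].

### 1.2. Our Contributions

1. **A barrier for all directions.** For each $\theta>3/4$, one smooth instance forces every midpoint-tested or diffuse rule (Section 3) to take $\Omega(\varepsilon^{-\nu(\theta)})$ iterations from its worst starting point. This holds even if the rule knows $F$ completely. For the $\ell_1$ penalty on $\mathrm{St}(3,2)$ and each $\theta>1/2$, the barrier is the unaccelerated exponent $2\theta-1$ (Theorem 3, Corollary 2).
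2. **A matching rule.** A random direction shaped by the Hessian attains $\nu(\theta)$ for every $C^4$ objective with exponent $\theta$ (Theorem 1).
3. **The transported direction.** Changing only the coefficients in the fixed-parameter method of [1] gives polylogarithmic complexity at smooth local minimizers with $\theta\le3/4$. It attains $\nu(\theta)$ at analytic stationary points of corank one (Theorem 2). It solves strictly complementary one-component sparse PCA to residual $\varepsilon$ in $O(\log^6(1/\varepsilon))$ expected iterations (Corollary 1).

Subproblems and arithmetic are exact throughout. Constants $c,C>0$ may depend on the instance, including its dimension.

## 2. Preliminaries

### 2.1. Stiefel Manifold Geometry

Write $\|\cdot\|$ for the Frobenius norm. The tangent projection and the polar retraction are

$$\mathrm{Proj}_XZ=Z-X\,\mathrm{sym}(X^\top Z),\qquad \mathrm{Retr}_X(V)=(X+V)(I+V^\top V)^{-1/2}.$$

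For tangent $V$ we have $\|\mathrm{Retr}_X(V)-X\|\le\|V\|$ and $\|\mathrm{Retr}_X(V)-X-V\|\le\frac12\|V\|^2$ [1]. Also $\langle X,\mathrm{Retr}_X(V)\rangle=\mathrm{Tr}\,(I+V^\top V)^{-1/2}$, so $\mathrm{Retr}_X(V)$ is close to $X$ only if $V$ is small.

### 2.2. The ManPG Step

Assume that $\nabla f$ is $L$-Lipschitz and that $h$ is convex and Lipschitz. Let $V(Y)$ minimize

$$Q_Y(V)=f(Y)+\langle\nabla f(Y),V\rangle+\tfrac1{2t}\|V\|^2+h(Y+V)$$

over the tangent space at $Y$. By strong convexity, $V(Y)$ is continuous in $Y$. It vanishes exactly at stationary points [2]. We fix $t$ so that

$$F(\mathrm{Retr}_Y(V))\le Q_Y(V)\quad\text{for all }Y\text{ and all tangent }V.\tag{2}$$

By Section 2.1, any $t\le1/(L+\max_{\mathrm{St}}\|\nabla f\|+\mathrm{Lip}(h))$ will do.

### 2.3. Kurdyka–Łojasiewicz Inequality

The KL inequality with exponent $\theta\in[1/2,1)$ at a stationary point $X^*$ is

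$$|F(X)-F(X^*)|^\theta\le C\,\mathrm{dist}(0,\mathrm{Proj}_X\partial F(X))\quad\text{near }X^*.$$

The upper bounds use the following setting.

**Assumption 1.** *The function $f$ is $C^4$, and $h(X)=\mu\sum_i\|X_{i\cdot}\|$ with $\mu\ge0$.*

This includes smooth problems and, for $r=1$, the $\ell_1$ penalty. A stationary point $X^*$ is *strictly complementary* if $\|\nabla f(X^*)_{i\cdot}\|<\mu$ for each zero row $i$. Let $\mathcal N(X)$ be the submanifold of $\mathrm{St}(n,r)$ on which the zero rows of $X$ vanish. If $\mu=0$, we set $\mathcal N(X)=\mathrm{St}(n,r)$ and regard every stationary point as strictly complementary.

Near a strictly complementary $X^*$, the restriction of $F$ to $\mathcal N=\mathcal N(X^*)$ is $C^4$. A subgradient of $h$ can cancel $\nabla f$ on the zero rows, so the KL inequality implies

$$|F(X)-F(X^*)|^\theta\le C\|\mathrm{grad}\,F|_{\mathcal N}(X)\|\quad\text{for }X\in\mathcal N\text{ near }X^*.\tag{3}$$

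In Section 4, "exponent $\theta$" means only (3). The *corank* of $X^*$ is the nullity of the Hessian of $F|_{\mathcal N}$ there.

## 3. Uncapped Safeguarded Extrapolation

### 3.1. Algorithm Description

**Algorithm 1.** Given $Y_0\in\mathrm{St}(n,r)$, repeat for $k=0,1,\dots$:

1. Set $V_k=V(Y_k)$ and $X_{k+1}=\mathrm{Retr}_{Y_k}(V_k)$.
2. Choose a tangent vector $D_k$ at $X_{k+1}$.
3. Set $Y_{k+1}=\mathrm{Retr}_{X_{k+1}}(D_k)$ if its value is at most $F(X_{k+1})$. Otherwise set $Y_{k+1}=X_{k+1}$.

The fixed-parameter method of [1] takes $D_k=\beta_k\mathrm{Proj}_{X_{k+1}}V_k$ with bounded $\beta_k$.

A lower bound needs some restriction, since $D_k$ could otherwise lead exactly to a minimizer. We consider two classes of rules, neither of which restricts the direction.

- A rule is **midpoint-tested** if acceptance also requires $F(\mathrm{Retr}_{X_{k+1}}(D_k/2))\le F(X_{k+1})$.
- A rule is **diffuse** if, given the past and the direction of $D_k$, the law of $\delta=\|D_k\|$ on $(0,\infty)$ has density at most $C/\delta$. An atom at $0$ is allowed.

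Multiplying the steps of any rule by independent uniform factors in $[1,2]$ makes it diffuse.

### 3.2. Two Rules

Let $\pi(j)\propto1/(j\log^2(j+1))$ on the positive integers. Both rules run in independently drawn *epochs*. The *base point* of an epoch is the result of its first ManPG step.

**Rule H (Hessian).** An epoch is one iteration. Let $H$ be the Hessian at $0$ of $F\circ\mathrm{Retr}_X$ on $T_X\mathcal N(X)$, where $X=X_{k+1}$. Draw $e\sim\pi$, and draw $\zeta$ uniformly from the unit ball of that space. With $\sigma=2^{-e}$, put

$$D_k=\sigma(|H|+\sigma I)^{-1/2}\zeta .$$

**Rule T (transported).** Put $D_k=\beta_k\mathrm{Proj}_{X_{k+1}}V_k$. For each epoch, draw $m$ and then $n_1,\dots,n_{m-1},e_1,\dots,e_m$ independently from $\pi$. Draw $J$ with probability proportional to $\pi(J)/J$, so that $\mathbb EJ<\infty$. Let $\zeta_1,\zeta_2,\dots$ be independent and uniform on $[1,2]$.

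Number the iterations of the epoch $0,\dots,J$. For $0<k<J$, the *level* of iteration $k$ is the largest $i\le m$ such that $n_1\cdots n_{i-1}$ divides $k$. Set

$$\beta_k=\begin{cases}0,&k=0\text{ or level }1,\\ 2^{e_i}\zeta_k,&\text{level }i\ge2,\\ 2^{e_1}\zeta_k,&k=J.\end{cases}$$

These coefficients do not depend on the problem. For $m=1$, an epoch is a run of ManPG steps followed by one long extrapolation.

Both rules are diffuse. All results about them hold with or without the midpoint test.

## 4. Convergence Analysis

### 4.1. Sufficient Decrease and the Local Model

**Lemma 1** (Sufficient decrease). *For every rule,*

$$F(Y_{k+1})\le F(X_{k+1})\le F(Y_k)-\tfrac1{2t}\|V_k\|^2 .$$

*Hence every limit point is stationary.*

**Proof.** Strong convexity gives $Q_{Y_k}(V_k)\le Q_{Y_k}(0)-\|V_k\|^2/(2t)$. Apply (2) and the safeguard. Summation gives $V_k\to0$, and $V(\cdot)$ is continuous. □

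Assumption 1 is in force for the rest of this section.

**Lemma 2** (Local model). *Let $X^*$ be strictly complementary. The ManPG step maps a neighborhood of $X^*$ into $\mathcal N$.*

*For $X\in\mathcal N$ near $X^*$, put $\phi=F\circ\mathrm{Retr}_X$ on $T_X\mathcal N$. This space has an inner product, with norm $|\cdot|$ uniformly equivalent to $\|\cdot\|$, for which $H:=\nabla^2\phi(0)\preceq I$ and the following holds. Let $Y_k=\mathrm{Retr}_X(x)$, $g=\nabla\phi(x)$ and $\eta=1+\beta\ge1$, with $|x|+\eta|g|$ small. Then $\|V_k\|\asymp|g|$, and the transported trial point with coefficient $\beta$ is $\mathrm{Retr}_X(x(\eta))$, where*

$$|x(\eta)-x+\eta g|\le C\eta|g|\,(|x|+\eta|g|).\tag{4}$$

**Proof.** The optimality condition is $\nabla f(Y)+V/t+G+Y\Lambda=0$, with $G\in\partial h(Y+V)$ and $\Lambda$ bounded. If $\mu>0$ and row $i$ of $X^*$ vanishes, then $G_{i\cdot}\to-\nabla f(X^*)_{i\cdot}$ as $Y\to X^*$. Thus $\|G_{i\cdot}\|<\mu$, and row $i$ of $Y+V$ vanishes. Retraction preserves this. When $Y\in\mathcal N$, the projection and the trial point preserve it too.

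For $Y\in\mathcal N$, let $\mathcal G_Y$ be $I/t$ plus the restriction to $T_Y\mathcal N$ of the Hessian of the nonzero-row terms of $h$. Optimality gives

$$\mathcal G_YV=-\mathrm{grad}\,F|_{\mathcal N}(Y)+O(\|V\|^2).$$

Use the inner product defined by $\mathcal G_X$. Then $V_k=-g+O(|g|(|x|+|g|))$, and the trial point is $Y_k+\eta V_k+O(\eta^2\|V_k\|^2)$. Applying $\mathrm{Retr}_X^{-1}$ gives (4). Finally, the two sides of (2) agree to first order on $T_X\mathcal N$. Comparing their Hessians gives $H\preceq I$. □

### 4.2. From One Epoch to Iteration Complexity

Let $N(\varepsilon)$ be the first $k$ for which $F(Y_k)$ is within $\varepsilon$ of a stationary value. A rule **attains** a bound $b(\varepsilon)$ on a set $\mathcal S$ of stationary points if both statements below hold.

- If $\mathcal S$ contains all stationary points of a sublevel set, then $\mathbb EN(\varepsilon)=O(b(\varepsilon))$, uniformly over $Y_0$ in that set.
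- Almost surely, if all limit points lie in $\mathcal S$, then $F(Y_k)-\lim_jF(Y_j)\le\varepsilon$ after $O(b(\varepsilon))$ iterations. Here the constant is random.

**Lemma 3** (Counting epochs). *Let each $X^*\in\mathcal S$ be strictly complementary and satisfy (3) with some exponent. Suppose that, for base points $X\in\mathcal N$ near $X^*$ with $\Delta:=|F(X)-F(X^*)|>0$, the rest of the epoch lowers $F$ by $c\Delta^{1+\nu}$ with probability at least $c\log^{-a}(1/\Delta)$.*

*Then the rule attains $\varepsilon^{-\nu}\log^{a+2}(1/\varepsilon)$ on $\mathcal S$. If $\nu=0$, the expectation bound also holds for the first $k$ with $\|V_k\|\le\varepsilon$.*

**Proof.** Choose a neighborhood $U$ of $X^*$ that the ManPG step maps to such base points. By Lemma 2 and (3), we may assume that all stationary points in $U$ have value $F(X^*)$.

Consider the epochs that start in $U$ and have $\Delta\in(2^{-l-1},2^{-l}]$. By monotonicity, at most $C2^{\nu l}$ of them achieve the stated decrease. Their expected number is therefore at most $C2^{\nu l}l^a$. The length of an epoch has finite mean and is independent of the past. Hence their total length $Z_l$ satisfies $\mathbb EZ_l\le C2^{\nu l}l^a$.

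For the expectation bound, cover the stationary points of the sublevel set by finitely many such $U$. Elsewhere $\|V\|\ge c$, so only boundedly many epochs start there. Now sum over $l\le\log_2(1/\varepsilon)$. For the residual, sum over $l\le2\log_2(1/\varepsilon)$. By Lemma 1, only boundedly many epochs have $\Delta\le\varepsilon^2$ and start with $\|V\|>\varepsilon$.

For the almost sure bound, cover $\mathcal S$ by countably many such $U$. For each of them, $\sum_lZ_l2^{-\nu l}l^{-a-2}$ has finite mean and is almost surely finite. All late epochs start in finitely many of these sets, each containing a limit point. The bound follows. □

### 4.3. The Optimal Exponent

**Theorem 1.** *Under Assumption 1, Rule H attains $\varepsilon^{-\nu(\theta)}\log^4(1/\varepsilon)$ on the strictly complementary stationary points with exponent $\theta$.*

**Proof.** We may assume $\theta\ge3/4$. This proof uses the Frobenius inner product. Let $c_0$ be a small constant, fixed last. With probability at least $c\log^{-2}(1/\Delta)$, the rule draws $\sigma\in[\frac12c_0\Delta^{2\theta/3},c_0\Delta^{2\theta/3}]$. Put $M=|H|+\sigma I$ and

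$$\Phi(\zeta)=\sigma^{-2}\big[\phi(\sigma M^{-1/2}\zeta)-\phi(0)\big],\qquad\|\zeta\|\le1.$$

Then $\nabla^2\Phi(0)=M^{-1}H$ has norm at most one. The fourth derivatives of $\Phi$ are uniformly bounded, because $\sigma M^{-1/2}\preceq\sqrt\sigma I$.

We claim that $\max\{\Phi(\zeta),\Phi(\zeta/2)\}\le-c$ on a set of volume at least $c$. This gives the decrease $c\sigma^2\asymp\Delta^{1+\nu(\theta)}$, and Lemma 3 finishes the proof.

Let $P$ be the odd part of the cubic Taylor polynomial of $\Phi$, so that $|\Phi-P|\le C$. A nonzero odd polynomial is negative on an initial segment of some ray. By compactness of the unit sphere of odd cubics,

$$\max\{P(\zeta),P(\zeta/2)\}\le-c\|P\|$$

on a set of volume at least $c$. The claim follows when $\|P\|$ exceeds a suitable constant.

Otherwise $\Phi$ is uniformly bounded in $C^4$. Fix a small $\xi>0$. If $\|\nabla\Phi(0)\|\ge\xi$, the claim follows from Taylor's formula near the origin. The same is true if $\nabla^2\Phi(0)$ has an eigenvalue at most $-1/2$, using points near its eigenline at which the linear term is nonpositive.

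In the remaining case $H\succeq-\sigma I$, so $H+3\sigma I\succeq M$. The function $\Phi(\zeta)+\frac32\sigma\langle\zeta,M^{-1}\zeta\rangle$ is then $\frac12$-strongly convex on a ball of fixed radius. For small $\xi$ it has a critical point in that ball. The corresponding $x=\sigma M^{-1/2}\zeta$ satisfies

$$\|\nabla\phi(x)\|=3\sigma\|x\|\le3c_0^{3/2}\Delta^\theta,\qquad|\phi(x)-\phi(0)|\le C\sigma^2\le\Delta/2 .$$

For small $c_0$ this contradicts (3). □

### 4.4. The Transported Direction

Rule T cannot choose its direction. It must first damp the components of the gradient that have large curvature, and each long step excites them again. The next lemma shows that the nested levels do this in polylogarithmically many steps. We use the notation of Lemma 2 at the base point.

**Lemma 4** (One epoch of Rule T). *Fix $\Gamma\ge1$ and $m\ge1$. Let $\tau\le1$, let $\epsilon\le\tau^3$ be small, and put $\sigma=\sqrt{\epsilon\tau}$ and $E=\epsilon^{3/2}\tau^{-1/2}$. Suppose that*

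*(a) $|\nabla^3\phi(0)[u,u,u]|\le\Gamma|u|^2\big(\langle u,|H|u\rangle^{1/2}+\tau|u|\big)$ for all $u$;*

*(b) the eigenvalues of $H$ above $\Gamma\sigma$ lie in at most $m$ intervals $[a/\Gamma,a]$, one of which is $[1/\Gamma,1]$.*

*Then, with probability at least $c\log^{-4m}(1/\epsilon)$, the rest of the epoch either lowers $F$ by $cE$ or visits a point with $|x|\le\sqrt{\epsilon/\tau}$ and $|g|\le\epsilon$.*

**Proof.** Note that $\epsilon\le\sigma\le\tau^2$, $E=\sigma^3/\tau^2\le\sigma^2$ and $\sigma E=\epsilon^2$.

*Step 1: scales.* Let $C_0=\sqrt{3(m+1)}$, and let $\kappa\le1/(24C_0^2)$ be a power of two. By (4), a ManPG step lowers $\phi$ by at most $C_1|g|^2$ for some $C_1\ge1$. After rounding and merging intervals and enlarging $\Gamma$, the upper endpoints in (b) are powers of two $1=a_1>a_2>\cdots$ with $a_2\le\kappa/(4C_1)$.

Choose an integer $R$ such that $\varrho=2^{-1/R}$ satisfies $\varrho^3\ge1-\kappa/\Gamma$. Put $B=\max\{\Gamma,4m(4R)^m\}$ and $\omega=\xi\sqrt E$. The small constant $\xi$ is fixed last, and constants $C$ do not depend on it.

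Let $P_b$ be the spectral projector of $H$ for $[-b,b]$, and let $g_0=\nabla\phi(0)$. Let $a_*$ be the least number $a\ge\sigma$ such that

$$|P_bg_0|\le\tfrac14\omega\sqrt b\quad\text{for all }b\ge a.\tag{5}$$

If $a_*>\sigma$, equality holds at $b=a_*$.

If $2Ba_*>1$, then $a_*>\sigma$ and $|g_0|\ge c\omega$, so the next ManPG step gives the required decrease. Otherwise take the power of two in $[Ba_*,2Ba_*)$ and discard all $a_i$ not exceeding it. Write $m$ for the number that remain, and call this power $a_{m+1}$.

*Step 2: Taylor estimates.* Define $M=\max(|H|,a_*)$ spectrally, and let $|u|_M^2=\langle u,Mu\rangle$. Since $|u|\le|u|_M/\sqrt\sigma$, hypothesis (a) and polarization bound $\nabla^3\phi(0)$ by $CE^{-1/2}$ in this norm. The fourth derivative is bounded by $C\sigma^{-2}\le C/E$. Hence

$$M^{-1/2}(\nabla^2\phi(x)-H)M^{-1/2}=O(\xi)\quad\text{when }|x|_M=O(\omega).$$

If also $\eta|g|_M=O(\omega)$, the error in (4) is $O(\xi)$ relative to $\eta g$, in both $|\cdot|$ and $|\cdot|_M$. With $\delta=O(\xi)$ we obtain

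$$|x(\eta)-x|_M\le2\eta|g|_M,\qquad|\nabla\phi(x(\eta))-(I-\eta H)g|_{M^{-1}}\le\delta\eta|g|_M,\tag{6}$$

$$\phi(x(\eta))\le\phi(x)-(1-\delta)\eta|g|^2+\tfrac12\eta^2\langle g,Hg\rangle+\delta\eta^2|g|_M^2.\tag{7}$$

*Step 3: damping.* Assign each eigenvalue above $a_{m+1}$ to one block $j\le m$ whose interval contains it. Block $m+1$ consists of the eigenvalues in $[-a_*,a_{m+1}]$. Let $v_j$ be the $M$-norm of the component of $g$ in block $j$.

Call a point *concave* if $\langle g,Hg\rangle\le-\frac13|g|_M^2$. Since $\langle g,Hg\rangle\le2\sum_jv_j^2-|g|_M^2$, every other point satisfies

$$|g|_M\le C_0\max_jv_j.\tag{8}$$

Take $n_j=1+R\log_2(4a_j/a_{j+1})$ for $j\le m$, and $2^{e_i}=\kappa/a_i$ for $i\ge2$. Let state $k$ be the point reached by iteration $k$ of the epoch. For $0\le k<n_1\cdots n_m$, write $k=k_1+k_2n_1+k_3n_1n_2+\cdots$ with $0\le k_j<n_j$, and define

$$\bar v_j=a_j\omega\prod_{l=j}^m4\varrho^{k_l}\qquad(1\le j\le m+1).$$

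Then $\bar v_j\ge\bar v_{j+1}$, with equality when $k_j=n_j-1$. A step of level $i$ increases $k_i$ by one and resets the lower digits from their maxima to zero. Just before such a step, $\max_j\bar v_j=\bar v_i$.

We need two sums, in which $i$ denotes the level of the step being summed. Over any run of steps of level below $j$, geometric series give the first bound below. Over all steps, $n_l\le4Ra_l/a_{l+1}$ gives the second:

$$\sum\frac{\bar v_i}{a_i}\le C\frac{\bar v_j}{a_j},\qquad\sum\frac1{a_i}\le\frac{m(4R)^m}{a_{m+1}}\le\frac1{4a_*}.\tag{9}$$

We claim that $v_j\le\bar v_j$ for all $j$ until a concave state is reached. We also claim that $v_j\le\varrho\bar v_j$ initially and after each step of level at least $j$. Initially, (5) gives $v_j\le\bar v_j/4$.

Consider a step of level $i$ from a state that is not concave. Its effective size $\eta$ is $1$ or $1+\beta$, so $\eta\le1/a_i$. By (8), $|g|_M\le C_0\bar v_i$. By (6) and (9) with $j=m+1$, all points so far, including the present trial, have $|x|_M\le C\omega$. Writing $+$ for values after the step, (6) gives

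$$v_j^+\le\max_{\lambda\in\text{block }j}|1-\eta\lambda|\,v_j+\delta C_0a_j\bar v_i/a_i.$$

If $i\ge2$ and $v_i\ge\bar v_i/2$, the extrapolation is accepted. Indeed, $|g|^2\ge\bar v_i^2/(4a_i)$, and the trial and its midpoint both have $\eta\in[\kappa/(2a_i),3\kappa/a_i]$. Thus $\eta|g|_M^2\le|g|^2/2$. By (7), both points lower $\phi$ by at least $\eta|g|^2/2\ge C_1|g|^2$.

For small $\delta$, the induction now closes in each block.

- For $j=i$, either $v_i<\bar v_i/2$ or the linear factor is at most $1-\kappa/\Gamma$. So $v_i^+\le(\varrho^3+\delta C_0)\bar v_i\le\varrho^2\bar v_i=\varrho\bar v_i^+$.
- For $j<i$, we have $v_j^+\le2\bar v_ia_j/a_i\le\varrho\bar v_j^+$, because $\bar v_j^+=4^{i-j}\varrho\bar v_ia_j/a_i$.
- For $i<j\le m$, the linear factor is at most one. By (9), $v_j$ has grown by at most $C\delta\bar v_j\le(1-\varrho)\bar v_j$ since the start or the last step of level at least $j$.
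- For $j=m+1$, the factor is at most $1+\eta a_*$. So (9) gives $v_j^+\le e^{1/4}(\frac14+C\delta)\bar v_j\le\bar v_j$.

*Step 4: the last extrapolation.* Select the first concave state, or the last state if there is none. It satisfies $|x|\le C\omega/\sqrt\sigma\le\sqrt{\epsilon/\tau}$. We may therefore assume $|g|>\epsilon$.

Suppose this state is not concave. Then all $\bar v_j$ equal $a_{m+1}\omega$, so $|g|_M\le2BC_0a_*\omega$. If $a_*=\sigma$, this would give $|g|\le2BC_0\xi\epsilon\le\epsilon$. Hence $a_*>\sigma$, and (5), (6) and (9) give

$$|P_{a_*}g|\ge\tfrac34|P_{a_*}g_0|-C\delta\omega\sqrt{a_*}\ge\tfrac18\omega\sqrt{a_*}.$$

Thus the selected state is concave or satisfies $|g|^2\ge\chi|g|_M$, where $\chi=\omega/(128BC_0)$.

Let $J$ be the next iteration. If $|g|_M>\chi/12$, its ManPG step lowers $F$ by $c\chi^2$. Otherwise choose $e_1\ge1$ with $2^{e_1}|g|_M\in(\chi/12,\chi/6]$. The trial and its midpoint then have $\eta|g|_M\in[\chi/24,\chi/2]$. For either kind of state, (7) shows that both lower $\phi$ by at least $\eta^2|g|_M^2/12\ge c\chi^2$. Either the trial is accepted or the ManPG step already achieves this decrease. Note that $\chi^2\asymp E$.

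*Step 5: probability.* For every realization of $(\zeta_k)$ we have found a successful choice of the integers. The $2m-1$ integers $n_j,e_j$ are $O(\log(1/\epsilon))$, and $J=O(\log^m(1/\epsilon))$. They are drawn independently of $(\zeta_k)$, and each such choice has probability at least $c\log^{-4m}(1/\epsilon)$. □

Let $\rho$ denote the distance to $X^*$. We say that $X^*$ has **order** $p\ge3$ if, on $\mathcal N$ near $X^*$,

$$F-F(X^*)=\tfrac12\langle w,Sw\rangle+\mathcal R,\qquad\|\mathrm{grad}\,F\|\ge c\rho^{p-1}.\tag{10}$$

Here $w$ is a smooth submersion vanishing at $X^*$, the matrix $S$ is symmetric and invertible, and the $j$th derivatives of $\mathcal R$ are $O(\rho^{p-j})$ for $0\le j\le3$. Since also $\|\mathrm{grad}\,F\|\ge c|w|-C\rho^{p-1}$, we get

$$\|\mathrm{grad}\,F\|\ge c(|w|+\rho^{p-1}),\qquad\Delta\le C(|w|^2+\rho^p).\tag{11}$$

Such a point therefore has exponent $1-1/p$.

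If $f$ is analytic and $X^*$ has corank one, the splitting lemma gives coordinates $(s,w)$ in which $\mathcal R$ is an analytic function of $s$ alone. So $X^*$ either has exponent $1/2$, or has an order $p$ and least exponent $1-1/p$.

**Theorem 2.** *Under Assumption 1, Rule T attains*

*(i) $\varepsilon^{-9\nu(\theta)/8}\log^{4d_0+6}(1/\varepsilon)$ on the strictly complementary local minimizers with exponent $\theta$ and corank at most $d_0$;*

*(ii) $\varepsilon^{-\nu(1-1/p)}\log^6(1/\varepsilon)$ on the strictly complementary stationary points that have exponent $1/2$ or order at most $p$.*

*In particular, the bound in (i) is polylogarithmic for $\theta\le3/4$.*

**Proof.** We verify the hypothesis of Lemma 3.

(i) Assume $\theta\ge3/4$. We have $\phi\ge\phi(0)-\Delta$ on a ball of fixed radius. For a unit vector $u$, put $\lambda=|\langle u,Hu\rangle|$ and $T=\nabla^3\phi(0)[u,u,u]$. Taylor's formula at $\pm su$ gives

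$$|s\langle g_0,u\rangle+Ts^3/6|\le\Delta+\lambda s^2/2+Cs^4.$$

Using this at $s$ and $s/2$ eliminates the linear term, so $|T|\le C(\Delta/s^3+\lambda/s+s)$. The choice $s=c(\sqrt\lambda+\Delta^{1/4})$ proves hypothesis (a) of Lemma 4 with $\tau=\Delta^{1/4}$. Continuity of the eigenvalues gives (b) with $m=d_0+1$.

Take $\epsilon=c_0\Delta^\theta$ with $c_0$ small. Then $E\asymp\Delta^{3\theta/2-1/8}=\Delta^{1+9\nu(\theta)/8}$. In the second alternative of Lemma 4, inequality (3) shows that the gap has at least halved. Both alternatives give the required decrease.

(ii) For exponent $1/2$, the next ManPG step lowers $F$ by $c\Delta$. For order $p$, take

$$\epsilon=c_0\rho^{p-1},\qquad\tau=\rho^{\min\{p-3,(p-1)/3\}}.$$

Then $E\asymp\rho^{p(1+\nu)}$ with $\nu=\nu(1-1/p)$. Also $\sigma\ge\sqrt{c_0}\rho^{p-2}$ and $\sqrt{\epsilon/\tau}\le\sqrt{c_0}\rho$. For small $c_0$, (10) excludes the second alternative of Lemma 4.

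By (11), the next ManPG step lowers $F$ by $c|w|^2$. This suffices if $|w|^2\ge E$, so assume $|w|<\sqrt E\le\sigma$. Let $W$ be the differential of $w$ at the base point. Then

$$H=W^*SW+O(\sigma),\qquad|\nabla^3\phi(0)[u,u,u]|\le C|u|^2(|Wu|+\tau|u|).$$

The first relation gives (b) with $m=1$. It also gives $|Wu|\le C(|Hu|+\sigma|u|)$, which proves (a). Lemma 4 yields the decrease $cE\ge c'\Delta^{1+\nu}$. Its probability is as required, because $\log(1/\epsilon)=O(\log(1/\Delta))$. □

### 4.5. One-Component Sparse PCA

**Corollary 1.** *Let $F(x)=-\|Ax\|^2+\mu\|x\|_1$ on the unit sphere, and let $t=1/L$ with $L=2\|A\|_2^2>0$. Suppose that all stationary points are strictly complementary. Then Rule T reaches $\|V_k\|\le\varepsilon$ in $O(\log^6(1/\varepsilon))$ expected iterations, uniformly over the starting point.*

**Proof.** For $Z=Y+V$ we have $\|Z\|^2=1+\|V\|^2$. Hence $F(Z/\|Z\|)\le F(Z)+\frac L2\|V\|^2$, and concavity of $f$ gives (2). By Theorem 2(ii) and Lemma 3, it suffices to show that each stationary point $x^*$ has exponent $1/2$, order $3$, or order $4$. These cases parallel the classification in [6].

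On $\mathcal N$ near $x^*$, the gap equals $\frac12\langle x-x^*,\mathcal L(x-x^*)\rangle$, where $\mathcal L$ is the Hessian of the Lagrangian. Write $x-x^*=u+v-\lambda x^*$. Here $u$ lies in the kernel of the compression of $\mathcal L$ to $T_{x^*}\mathcal N$, the vector $v$ lies in its orthogonal complement, and $\lambda=1-\sqrt{1-\|u\|^2-\|v\|^2}$.

Let $S$ be the compression to that complement. Let $a_0$ and $a_1$ be the components of $\mathcal Lx^*$ in the two subspaces. With $w=v-\lambda S^{-1}a_1$, the pair $(u,w)$ is a coordinate system, and

$$F-F(x^*)=\tfrac12\langle w,Sw\rangle-\lambda\langle a_0,u\rangle+\tfrac12\alpha\lambda^2$$

for a constant $\alpha$. If $a_0=0$ and $\alpha=0$, the exponent is $1/2$.

Otherwise put $p=3$ if $a_0\ne0$, and $p=4$ if $a_0=0$. Since $\partial_wF=Sw+O(\rho^{p-1})$, the gradient bound in (10) needs proof only where $w=O(\rho^{p-1})$. There $\|u\|\asymp\rho$, and

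$$\partial_uF=\begin{cases}-\langle a_0,u\rangle u-\frac12\|u\|^2a_0+O(\rho^3),&p=3,\\[2pt] \frac12\alpha\|u\|^2u+O(\rho^4),&p=4.\end{cases}$$

Both expressions have norm at least $c\rho^{p-1}$. For the first, take the inner product with $a_0$. □

**Remark 1.** The corollary covers the instance in [1, Remark 1], since a zero coordinate there has $|\nabla f_i|=182/250<1=\mu$. Near its degenerate point, the gap is $-s^3/10+O(s^4)$ and $\|V\|\asymp s^2$. With any fixed cap, an iteration changes $s$ by $O(s^2)$. From a small $s_0<0$, the capped method therefore needs $\Omega(\varepsilon^{-1/2})$ iterations.

## 5. Lower Bounds

We return to the general $f$ and $h$ of Section 2.2. Let $X^*$ be the unique global minimizer. We say that $F$ has a **curved ravine of type $(p,q)$**, where $q\in\{1,2\}$ and $p>2q$, if two conditions hold.

First, in smooth coordinates $(s,z,y)$ centered at $X^*$,

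$$F-F(X^*)=|s|^p+|z|^q+|y|^2 .$$

Here $s,z$ are scalars, and the vector $y$ may be absent. Second, with $w=(z,y)$ and $u_*$ a unit tangent at $X^*$ to the ravine $\{w=0\}$,

$$\frac{d^2}{d\delta^2}\,z(\mathrm{Retr}_{X^*}(\delta u_*))\Big|_{\delta=0}\ne0.\tag{12}$$

The least KL exponent at $X^*$ is then $\theta=1-1/p$. Put

$$\bar\nu=\frac{p-2q}{(2q-1)p}=\begin{cases}\nu(\theta),&q=2,\\2\theta-1,&q=1.\end{cases}$$

**Theorem 3.** *Let $F$ have a curved ravine of type $(p,q)$, and put $\Delta_k=F(Y_k)-F(X^*)$.*

*(i) For every midpoint-tested rule and every $Y_0\ne X^*$ on the ravine near $X^*$,*

$$\Delta_k\ge(\Delta_0^{-\bar\nu}+Ck)^{-1/\bar\nu}\quad\text{for all }k.$$

*(ii) For every diffuse rule and all small $\varepsilon$, $\sup_{Y_0}\mathbb EN(\varepsilon)\ge c\varepsilon^{-\bar\nu}$, where $Y_0$ ranges over the ravine near $X^*$.*

*(iii) ManPG without extrapolation, started near $X^*$, has $N(\varepsilon)=O(\varepsilon^{-(2\theta-1)})$.*

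**Proof.** By uniqueness of the minimizer, all points of value at most $F(Y_0)$ lie in a small neighborhood of $X^*$. Put

$$\mathcal E=|z|^q+|y|^2,\qquad\gamma=|s|^{p-1},\qquad b=\frac{p-1}{2q-1}=1+p\bar\nu .$$

A subscript $k$ denotes evaluation at $Y_k$. Let $\ell_k=\mathcal E_k^{1/(2q)}+|s_k|^b$, so that $\gamma_k\le\ell_k^{2q-1}$.

*Step 1: the ManPG step.* For small tangent $W$ we have $Q_Y(W)\le F(\mathrm{Retr}_Y(W))+C\|W\|^2$. By (2), it follows that $F(X_{k+1})\le F(Z)+C\|Z-Y_k\|^2$ for all $Z$ near $Y_k$. Choose $Z$ with coordinates $(s_k-c_1\gamma_k\,\mathrm{sgn}\,s_k,\ (1-c_1)w_k)$, with $c_1$ small. This gives

$$F(Y_k)-F(X_{k+1})\ge c(\mathcal E_k+\gamma_k^2).\tag{13}$$

The right side is at least $c\Delta_k^{2\theta}$, which proves (iii).

By convexity of $|s|^p$, every $Z$ in the neighborhood satisfies

$$\mathcal E(Z)\le\mathcal E_k+C\gamma_k\|Z-Y_k\|-\big(F(Y_k)-F(Z)\big).\tag{14}$$

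Taking $Z=X_{k+1}$ and using Lemma 1, we obtain $\|V_k\|\le C\ell_k$ and $\mathcal E(X_{k+1})\le C\ell_k^{2q}$.

*Step 2: acceptable lengths.* Fix any unit tangent $u$ at $X=X_{k+1}$. Let $Z_\delta=\mathrm{Retr}_X(\delta u)$ and $\mathcal A=\{\delta\ge0:F(Z_\delta)\le F(X)\}$. We claim that

$$\mathcal A\subset[0,C\ell_k]\cup I\quad\text{for an interval }I\text{ of length at most }C\ell_k.\tag{15}$$

All $\delta\in\mathcal A$ are small, by Section 2.1. If $\delta\in\mathcal A$ and $\delta\ge\ell_k$, then (14) gives $\mathcal E(Z_\delta)\le C\ell_k^{2q-1}\delta$. Hence

$$|z(Z_\delta)-z(X)|\le C\ell_k\delta,\qquad|w(Z_\delta)-w(X)|\le C\sqrt{\ell_k\delta}.\tag{16}$$

Fix a small $c_2>0$. If $|dw(X)u|\ge c_2$, then $|w(Z_\delta)-w(X)|\ge c_2\delta/2$, and (16) forces $\delta\le C\ell_k$.

Otherwise $u$ is close to $\pm u_*$. By (12), the quotient $\psi(\delta)=(z(Z_\delta)-z(X))/\delta$ then satisfies $|\psi'|\ge c$ on the whole range considered. The bound $|\psi|\le C\ell_k$ from (16) confines $\delta$ to an interval of length $C\ell_k$. This proves (15).

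*Step 3: midpoint-tested rules.* If both $\delta$ and $\delta/2$ lie in $\mathcal A$, then (15) gives $\delta\le C\ell_k$. Thus $\|Y_{k+1}-Y_k\|\le C\ell_k$. By (13) and (14),

$$\mathcal E_{k+1}\le(1-c)\mathcal E_k+C\gamma_k\ell_k.$$

Suppose $\mathcal E_k\le K|s_k|^{2qb}$, which is true for $k=0$. For a large constant $K$ we obtain

$$\mathcal E_{k+1}\le\big((1-c)K+C\sqrt K\big)|s_k|^{2qb}\le(1-c/2)K|s_k|^{2qb},$$

$$|s_{k+1}|\ge|s_k|\big(1-C\sqrt K|s_k|^{b-1}\big).$$

In a small enough neighborhood, the supposition therefore persists. The second inequality gives $|s_{k+1}|^{1-b}\le|s_k|^{1-b}+C$. Since $\Delta_k\ge|s_k|^p$, with equality at $k=0$, part (i) follows.

*Step 4: diffuse rules.* By (15), the conditional mean of the accepted length is at most $\int_{\mathcal A}\delta\,(C/\delta)\,d\delta\le C\ell_k$.

Start on the ravine with $|s_0|^p=2^{p+1}\varepsilon$. Then $|s_k|\le|s_0|$, and (13) gives $\sum_k\mathcal E_k\le C|s_0|^p$. By Hölder's inequality,

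$$\mathbb E\sum_{k<K}|s_{k+1}-s_k|\le C\big(K^{1-1/(2q)}|s_0|^{p/(2q)}+K|s_0|^b\big).$$

For $K=\lfloor c_3|s_0|^{1-b}\rfloor$ with $c_3$ small, the right side is at most $|s_0|/4$. With probability at least $1/2$, we therefore have $|s_k|\ge|s_0|/2$, and so $\Delta_k\ge2\varepsilon$, for all $k\le K$. By (13), there is no other stationary value near $F(X^*)$. This proves (ii). □

**Corollary 2.** *Consider midpoint-tested or diffuse rules, and measure $\mathbb EN(\varepsilon)$ from the worst starting point near the minimizer.*

*(i) For each $\theta\in(3/4,1)$, there is a $C^4$ objective on $\mathrm{St}(3,1)$ with exponent $\theta$ on which every such rule needs $\Omega(\varepsilon^{-\nu(\theta)})$ iterations. Rules H and T match this up to logarithms.*

*(ii) For each $\theta\in(1/2,1)$, there is a $C^2$ function $f$ such that $f+\|\cdot\|_1$ on $\mathrm{St}(3,2)$ has exponent $\theta$ at its minimizer, and no such rule improves on ManPG by more than a constant factor.*

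*In both cases $f$ is $C^\infty$ when $p=1/(1-\theta)$ is an even integer.*

**Proof.** Let $\chi$ be a smooth cutoff with values in $[0,1]$, equal to one near $X^*$ and supported in a small neighborhood.

(i) Take $X^*=(1,0,1)^\top/\sqrt2$, $s=x_2$, $z=x_3-1/\sqrt2$, and $F=\chi\,(|s|^p+z^2)+1-\chi$. The derivative in (12) is $-1/\sqrt2$, so this is a curved ravine of type $(p,2)$. The point $X^*$ has order $p$. Apply Theorems 1–3.

(ii) Take the orthonormal vectors

$$b_1=(0,1,1)^\top/\sqrt2,\qquad b_2=(1,1,-1)^\top/\sqrt3,\qquad b_3=(2,-1,1)^\top/\sqrt6 .$$

Let $X^*=[b_1,b_2]$ and $U=[b_3-\sqrt2b_2,\ \sqrt2b_1+b_3]$. The only zero entry of $X^*$ is $X^*_{11}$. The matrix $U$ is tangent, with $U_{11}=0$.

The function $z=X_{11}$ has nonzero differential on the tangent space. Its second derivative along $\mathrm{Retr}_{X^*}(\delta U)$ is $-(X^*U^\top U)_{11}=-1/\sqrt3$. Complete $z$ to a coordinate system with $s=\langle U,X-X^*\rangle$ and an affine function $y$ that vanishes on $X^*+\mathbb RU$. Put

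$$f=\chi\Big(|s|^p+y^2-\sum_{(i,j)\ne(1,1)}\mathrm{sgn}(X^*_{ij})X_{ij}\Big)+1-\chi .$$

Then $F=\chi\,(|s|^p+|z|+y^2)+(1-\chi)(1+\|X\|_1)$ has a curved ravine of type $(p,1)$. Apply Theorem 3. □

**Limitations.** For Rule T at general minimizers with $\theta>3/4$, we place the worst-case exponent only between $\nu(\theta)$ and $9\nu(\theta)/8$. The starting point in Theorem 3(ii) depends on $\varepsilon$, unlike that in Theorem 3(i). The smooth term in Corollary 2(ii) is not a PCA objective. The adaptive proximal parameter of [1] is not covered, and we make no claim about practical running times.

## 6. Conclusions

Removing the cap changes the order of convergence of safeguarded extrapolation. For $C^4$ problems in fixed dimension, the optimal worst-case exponent among midpoint-tested or diffuse rules is $\max\{0,(4\theta-3)/3\}$. Polylogarithmic complexity can therefore be guaranteed exactly up to $\theta=3/4$, and at local minimizers the transported search direction already reaches this threshold. Row-sparsity penalties share these upper bounds under strict complementarity, because the retraction preserves zero rows. It need not preserve individual zero entries, and for the entrywise $\ell_1$ penalty the whole gain can disappear with two columns.

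## References

1. Yan, C.; Chen, L. A safeguarded transport-extrapolated proximal gradient method on the Stiefel manifold. *Axioms* **2026**, *15*, 828.
2. Chen, S.; Ma, S.; So, A.M.-C.; Zhang, T. Proximal gradient method for nonsmooth optimization over the Stiefel manifold. *SIAM J. Optim.* **2020**, *30*, 210–239.
3. Attouch, H.; Bolte, J. On the convergence of the proximal algorithm for nonsmooth functions involving analytic features. *Math. Program.* **2009**, *116*, 5–16.
4. Li, Q.; Zhou, Y.; Liang, Y.; Varshney, P.K. Convergence analysis of proximal gradient with momentum for nonconvex optimization. In Proceedings of ICML, 2017.
5. Birgin, E.G.; Gardenghi, J.L.; Martínez, J.M.; Santos, S.A.; Toint, P.L. Worst-case evaluation complexity for unconstrained nonlinear optimization using high-order regularized models. *Math. Program.* **2017**, *163*, 359–368.
6. Chen, Y.; Pan, S.; Qi, A. Explicit KL exponents for PLQ functions on the sphere. *arXiv* **2026**, arXiv:2611.32392.
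7. Davis, D.; Drusvyatskiy, D.; Jiang, L. Gradient descent with adaptive stepsize converges (nearly) linearly under fourth-order growth. *arXiv* **2024**, arXiv:2409.19791.
8. Davis, D.; Drusvyatskiy, D. A short proof of near-linear convergence of adaptive gradient descent under fourth-order growth and convexity. *arXiv* **2026**, arXiv:2604.13393.
9. He, C.; Jiang, X. Gradient descent achieves $\mathcal O(\varepsilon^{-7/4})$ convergence. *arXiv* **2026**, arXiv:2611.31917.
10. Liu, Y.; Zeng, Z.; Zhang, J. Near optimal pure stepsize adaptation acceleration for gradient descent on nonconvex optimization. *arXiv* **2026**, arXiv:2611.33931.
11. Gear, C.W.; Kevrekidis, I.G. Telescopic projective methods for parabolic differential equations. *J. Comput. Phys.* **2003**, *187*, 95–109.
12. Kelner, J.; Marsden, A.; Sharan, V.; Sidford, A.; Valiant, G.; Yuan, H. Big-step-little-step: Efficient gradient methods for objectives with multiple scales. In Proceedings of COLT, 2022.
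13. Luby, M.; Sinclair, A.; Zuckerman, D. Optimal speedup of Las Vegas algorithms. *Inf. Process. Lett.* **1993**, *47*, 173–180.
14. Fefferman, C.; Phong, D.H. On positivity of pseudo-differential operators. *Proc. Natl. Acad. Sci. USA* **1978**, *75*, 4673–4674.
15. Nesterov, Y. Implementable tensor methods in unconstrained convex optimization. *Math. Program.* **2021**, *186*, 157–183.
16. Anandkumar, A.; Ge, R. Efficient approaches for escaping higher order saddle points in non-convex optimization. In Proceedings of COLT, 2016.
17. Chen, S.; Huang, W. From manifold identification to Newton acceleration on intersections: Sparse Stiefel optimization. *arXiv* **2026**, arXiv:2607.12877.
18. Maratos, N. Exact Penalty Function Algorithms for Finite Dimensional and Control Optimization Problems. Ph.D. Thesis, University of London, 1978.
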